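# A SHORT CONVERGENCE PROOF FOR COMPRESSED BYZANTINE-ROBUST MODEL AGGREGATION WITH WEAKLY CONVEX COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the convergence theorem of He, Zhu and Ling for compressed robust stochastic model aggregation (C-RSA). We assume *weakly convex* costs, unbiased gradients with *bounded second moments*, and a penalized cost that is *bounded below*. The original statement leaves the last condition unwritten, and we show that it fails without it. The proof follows a single scalar, the gap between the penalized cost and its Moreau envelope. This gap dominates the stationarity measures of all nodes at once, and one telescoping sum bounds its average. Lipschitz continuity of the gradients is not needed. For penalty parameter $\lambda$, $b$ Byzantine workers and compression ratio $\gamma\le 1$, the learning error improves from $O(\lambda^2b^2\gamma)$ to $O(\lambda^2b^2\gamma^2)$.

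**Index Terms—** Federated learning, Byzantine-robustness, weak convexity, Moreau envelope.

## 1. INTRODUCTION

In federated learning, a master node trains a model with workers whose data may differ and whose messages may be adversarial. Robust stochastic model aggregation (RSA) [1] ties each local model to that of the master node through an $\ell_1$ penalty, so that a worker can influence the master node only through a vector of signs. He, Zhu and Ling [2] add random sparsification and call the resulting method C-RSA. Their main theorem states that, for weakly convex costs, a Moreau stationarity measure decays at the rate $1/\sqrt T$ down to an error of order $\lambda^2b^2\gamma$. Its proof is deferred to an extended version; see [3].

The standard tool for such results is the envelope recursion of Davis and Drusvyatskiy [4, 5], which has been extended to biased gradient estimators, for example in [6]. Zhu and Ling [7] apply it to a differentially private variant of RSA, using the envelope of the joint penalized cost and no smoothness assumption. The recent work [8] studies compressed penalty methods for smooth, strongly convex costs.

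The weakly convex results in [4, 5, 6, 7] concern the envelope of one fixed function. The theorem of [2] instead uses one envelope per node, formed with the other nodes held fixed. These envelopes change whenever the other nodes move, and their sum need not satisfy a descent inequality (Example 1).

We avoid tracking them. Let $h$ be the joint penalized cost and $\varphi$ its Moreau envelope. The gap $h-\varphi$ is the most that a proximal step can gain when all nodes move. It is therefore at least the gain when only the master node moves, and at least the gain when only the workers move. These two gains control the measure of [2].

The contributions of this paper are the following.

**C1)** We prove the theorem of [2], with the same step size and range of envelope parameters, under weak convexity, bounded gradients and a lower bound on $h$. The proof uses one recursion and one application of strong convexity. It needs no per-node recursion, no estimate of how proximal points drift, and no Lipschitz gradients.

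**C2)** Under these assumptions, the proof also bounds the gradient of the joint envelope and gains a factor $\gamma$ in the learning error, even for attackers who see the sparsification pattern.

**C3)** We show by examples that the lower bound cannot be dropped, and that for $\gamma=1$ and convex costs our learning error is tight within a factor of two.

Our recursion is that of [4], and for unbiased subgradients the resulting bound on the gap is implicit in [4, Eq. (2.7)]. The joint envelope was used for model aggregation in [7]. Absorbing the attack by Young's inequality is familiar from the strongly convex analysis in [1]. The step we add is to keep the gap and compare it with partial minimizations. We could not consult [3] or the proof appendix of [7], so our point of comparison for simplicity is the argument of [4]. Our proof is about as long as that argument, which covers neither the attack nor the per-node envelopes.

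## 2. PROBLEM STATEMENT

A master node, indexed by $0$, communicates with $K=r+b$ workers. Those in $\mathcal R=\{1,\dots,r\}$ are regular, and the other $b$ are Byzantine. Regular worker $k$ has the cost $f_k(s)=\mathbb E[f(s,\xi_k)]$, where the law of $\xi_k$ may depend on $k$. The master node has a regularizer $f_0$. The learning problem is

$$\min_{s\in\mathbb R^d}\ f_0(s)+\sum_{k\in\mathcal R}f_k(s). \tag{1}$$

**Definition 1 (Rand-$l$ sparsification).** Fix $l\in\{1,\dots,d\}$ and put $\gamma=l/d$. At time $t$, a set $\omega^t$ of $l$ coordinates is drawn uniformly and independently of the past. The matrix $P_t$ keeps the coordinates in $\omega^t$ and sets the others to zero.

Every node keeps its own model, and we write $x=[x_0;x_1;\dots;x_r]$. For $\lambda>0$, the penalized cost associated with C-RSA is

$$h(x)=f_0(x_0)+\sum_{k\in\mathcal R}\Big(f_k(x_k)+\gamma\lambda\|x_k-x_0\|_1\Big). \tag{2}$$

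## 3. COMPRESSED ROBUST STOCHASTIC MODEL AGGREGATION

At time $t$, the master node broadcasts the coordinates of $x_0^t$ that lie in $\omega^t$. Each worker answers with one sign per selected coordinate, and regular worker $k$ computes a stochastic gradient $g_k^t$. Starting from a fixed $x^0$, the updates [2, Eqs. (8)–(9)] are $x^{t+1}=x^t-\alpha u^t$, where

$$u_k^t=g_k^t+\lambda P_t\,\mathrm{sign}(x_k^t-x_0^t),\qquad k\in\mathcal R, \tag{3}$$

$$u_0^t=\nabla f_0(x_0^t)+\lambda P_t\Big(\sum_{k\in\mathcal R}\mathrm{sign}(x_0^t-x_k^t)+a^t\Big). \tag{4}$$

We have written $x_0^t$ for its compressed version inside the signs, since the two agree on $\omega^t$. The vector $a^t\in[-b,b]^d$ is the sum of the Byzantine sign vectors. It may depend on the past, on $\omega^t$, and on the current samples. The case $\gamma=1$ is RSA.

## 4. CONVERGENCE ANALYSIS

Below, $\mathbb E_t$ denotes expectation given the history before time $t$, which determines $x^t$.

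### 4.1. Assumptions

**Assumption 1 (Weak Convexity).** *The functions $f_0,\dots,f_r$ are differentiable, and for some $\rho\ge0$ every $f_k+\frac\rho2\|\cdot\|^2$ is convex.*

**Assumption 2 (Bounded Gradients).** *For $k\in\mathcal R$, we have $\mathbb E_t g_k^t=\nabla f_k(x_k^t)$ and $\mathbb E_t\|g_k^t\|^2\le M^2$. Moreover, $\|\nabla f_0\|\le M$ everywhere.*

**Assumption 3 (Lower Bound).** *$h_*:=\inf h>-\infty$.*

The first two are Assumptions 2 and 3 of [2], with the usual unbiasedness of stochastic gradients made explicit. The third holds whenever the costs and the regularizer are bounded below, for instance when they are nonnegative.

### 4.2. Moreau Envelopes and the Proximal Gap

Fix $\bar\rho>\rho$ and put $\mu=\bar\rho-\rho$. We use two textbook facts. First, a continuous $\mu$-strongly convex function $q$ on an affine subspace has a unique minimizer $p$, and

$$\tfrac\mu2\|z-p\|^2\le q(z)-q(p)\quad\text{for all $z$ in the subspace.} \tag{5}$$

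Second, if $q$ is real-valued and $\rho$-weakly convex, its Moreau envelope $q_{1/\bar\rho}(z)=\min_y\{q(y)+\frac{\bar\rho}2\|y-z\|^2\}$ is continuously differentiable. Its gradient is $\bar\rho(z-p)$, where the proximal point $p$ is the minimizer [4, Eq. (1.3)].

Following [2], each node has a function of its own variable, with the other variables held fixed:

$$\tilde h_k(x_k)=f_k(x_k)+\gamma\lambda\|x_k-x_0\|_1,\qquad \tilde h_0(x_0)=f_0(x_0)+\gamma\lambda\sum_{k\in\mathcal R}\|x_k-x_0\|_1 .$$

For $k=0,\dots,r$, let $p_k$ be the proximal point of $\tilde h_k$ at $x_k$. The stationarity measure of [2] is the gradient of $\tilde h_{1/\bar\rho}(x)=\sum_{k=0}^r\tilde h_{k,1/\bar\rho}(x_k)$, with each summand differentiated in its own variable. Thus

$$\|\nabla\tilde h_{1/\bar\rho}(x)\|^2=\bar\rho^{\,2}\sum_{k=0}^r\|x_k-p_k\|^2. \tag{6}$$

Example 1 shows that the theorem would be false if one also differentiated through the fixed variables.

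For the joint cost $h$, define

$$Q_x(y)=h(y)+\tfrac{\bar\rho}2\|y-x\|^2,\qquad \varphi(x)=\min_yQ_x(y),\qquad D(x)=h(x)-\varphi(x).$$

The function $Q_x$ is $\mu$-strongly convex, $Q_x(x)=h(x)$, and $h_*\le\varphi\le h$. We call $D\ge0$ the *proximal gap*.

### 4.3. Convergence of Non-convex C-RSA

**Theorem 1 (Convergence of C-RSA).** *Let Assumptions 1, 2 and 3 hold, let $T\ge1$, and run C-RSA with $\alpha=1/\sqrt T$. For every $\bar\rho>\rho$ and every attack,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\tilde h_{1/\bar\rho}(x^t)\|^2\le\frac{\Delta_1}{\sqrt T}+\Delta_2, \tag{7}$$

*where, with $V=r(M+\lambda\sqrt l)^2+(M+K\lambda\sqrt l)^2$,*

$$\Delta_1=\frac{4\bar\rho\,(h(x^0)-h_*)+2\bar\rho^{\,2}V}{\bar\rho-\rho},\qquad \Delta_2=\frac{2\bar\rho^{\,2}d}{(\bar\rho-\rho)^2}\,\lambda^2b^2\gamma^2 .$$

*The same bound, with both constants halved, holds for $\nabla\varphi$ in place of $\nabla\tilde h_{1/\bar\rho}$.*

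*Proof.* **Step 1: the gap dominates both measures.** Let $A$ be an affine subspace through $x$, and let $y_A$ minimize $Q_x$ over $A$. By (5),

$$\tfrac\mu2\|x-y_A\|^2\le Q_x(x)-Q_x(y_A)\le D(x). \tag{8}$$

If only the master variable is free, then $y_A=[p_0;x_1;\dots;x_r]$. If only the worker variables are free, the minimization separates over the workers and $y_A=[x_0;p_1;\dots;p_r]$. Adding these two cases of (8) and using (6) gives the first inequality below. Taking $A$ to be the whole space gives the second, which is standard [9, Prop. 2.1]:

$$\|\nabla\tilde h_{1/\bar\rho}(x)\|^2\le\frac{4\bar\rho^{\,2}}{\mu}D(x),\qquad \|\nabla\varphi(x)\|^2\le\frac{2\bar\rho^{\,2}}{\mu}D(x). \tag{9}$$

**Step 2: the mean step is almost a subgradient.** Fix $t$ and write $x=x^t$ and $\sigma_k=\mathrm{sign}(x_k-x_0)$. Since $\mathbb E_tP_t=\gamma I$, equations (3) and (4) give $\mathbb E_tu^t=v+e$, where

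$$v_k=\nabla f_k(x_k)+\gamma\lambda\sigma_k,\qquad v_0=\nabla f_0(x_0)-\gamma\lambda\sum_{k\in\mathcal R}\sigma_k,\qquad e=\big[\lambda\,\mathbb E_t[P_ta^t];0;\dots;0\big].$$

Each $\sigma_k$ is a subgradient of $\|\cdot\|_1$ at $x_k-x_0$. Assumption 1 therefore gives, for all $y$,

$$\langle v,y-x\rangle\le h(y)-h(x)+\tfrac\rho2\|y-x\|^2 .$$

Coordinate $i$ of $P_ta^t$ has absolute value at most $b\,\mathbf 1\{i\in\omega^t\}$, whose conditional mean is $b\gamma$. Hence $\|e\|^2\le d\lambda^2b^2\gamma^2$, and Young's inequality gives

$$\langle e,y-x\rangle\le\tfrac\mu2\|y-x\|^2+\varepsilon,\qquad \varepsilon:=\frac{d\lambda^2b^2\gamma^2}{2\mu}.$$

Since $\rho+\mu=\bar\rho$, the last two displays add up to

$$\langle\mathbb E_tu^t,y-x\rangle\le Q_x(y)-h(x)+\varepsilon. \tag{10}$$

**Step 3: telescoping.** Each sign term in (3) and (4) has at most $l$ nonzero coordinates, so Assumption 2 and the triangle inequality give $\mathbb E_t\|u^t\|^2\le V$. Let $y$ be the minimizer of $Q_x$. It is determined by $x^t$, and it makes the right side of (10) equal to $\varepsilon-D(x^t)$. Therefore

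$$\begin{aligned}
\mathbb E_t\varphi(x^{t+1})&\le h(y)+\tfrac{\bar\rho}2\,\mathbb E_t\|y-x+\alpha u^t\|^2\\
&=\varphi(x^t)+\alpha\bar\rho\,\langle\mathbb E_tu^t,y-x\rangle+\tfrac{\alpha^2\bar\rho}2\,\mathbb E_t\|u^t\|^2\\
&\le\varphi(x^t)+\alpha\bar\rho\Big(\varepsilon-D(x^t)+\tfrac{\alpha V}2\Big).
\end{aligned}$$

As $\varphi\ge h_*$ and $D\ge0$, induction on $t$ shows that $\varphi(x^t)$ and $D(x^t)$ are integrable. Taking expectations and summing over $t$ yields

$$\frac1T\sum_{t=0}^{T-1}\mathbb E D(x^t)\le\frac{h(x^0)-h_*}{\alpha\bar\rho\,T}+\frac{\alpha V}2+\varepsilon .$$

Set $\alpha=1/\sqrt T$ and apply (9). ∎

Since $\gamma\le1$, we have $\Delta_2=O(\lambda^2b^2\gamma)$, so (7) gives the conclusion of [2, Theorem 1]. The extra factor $\gamma$ appears because $y$ is fixed before $\omega^t$ is drawn. Only the conditional mean of the attack enters $\Delta_2$, while its second moment enters the vanishing term.

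The bound on $\nabla\varphi$ gives the interpretation intended in [2]: the point $x$ lies within distance $\|\nabla\varphi(x)\|/\bar\rho$ of its proximal point, where $\nabla\varphi(x)$ is a subgradient of $h$. Setting $\gamma=1$ gives both bounds for RSA.

## 5. EXAMPLES

The examples below explain the form of Theorem 1 and are not part of its proof. Both use exact gradients and $\gamma=1$. Their costs are convex with bounded, Lipschitz gradients, so they satisfy every assumption listed in [2], with $\rho=0$.

**Example 1 (The lower bound and the meaning of the gradient).** Take $d=r=1$, $b=0$, $f_1(s)=cs$ and $f_0(s)=-cs$, with $c>0$. Every point solves (1). Put $w=x_1-x_0$ and $\psi(w)=cw+\lambda|w|$, so that $h(x)=\psi(w)$. With $\Psi=\psi_{1/\bar\rho}$, a change of variable gives

$$\tilde h_{1,1/\bar\rho}(x_1)=\Psi(w)+cx_0,\qquad \tilde h_{0,1/\bar\rho}(x_0)=\Psi(w)-cx_1 .$$

The measure (6) equals $2\Psi'(w)^2$, and the two envelopes sum to $2\Psi(w)-cw$.

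*(i)* Let $c>\lambda$, so that Assumption 3 fails. Since $\Psi'(w)$ is a subgradient of $\psi$ at the proximal point, it is at least $c-\lambda$. The left side of (7) is then at least $2(c-\lambda)^2$ for every $T$, although $b=0$. Thus Assumption 3 cannot be dropped.

*(ii)* Let $\lambda<c<2\lambda$. As $\psi$ is $(c+\lambda)$-Lipschitz, $\Psi\ge\psi-(c+\lambda)^2/(2\bar\rho)$, so $2\Psi(w)-cw$ is bounded below. Suppose that each step decreased this sum by a fixed positive multiple of $\alpha$ times the measure (6), up to $O(\alpha^2)$. Telescoping would contradict (i). Hence Assumptions 1 and 2 give no analogue of the recursion in Step 3 for the sum of the node envelopes.

*(iii)* Let $c<\lambda$. Theorem 1 applies, so the time average of $\Psi'(w^t)^2$ tends to zero as $T\to\infty$. The total derivative of the sum with respect to $x_1$ is $2\Psi'(w)-c$, and the time average of its square tends to $c^2>0$. Thus (7) would be false for the total gradient.

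**Example 2 (Size of the learning error).** Let $r\ge1$, $b$ and $d$ be arbitrary, and put $\tau=1+\lambda b/\bar\rho$. Define $\theta(z)=z$ for $z\ge-\tau$ and $\theta(z)=e^{z+\tau}-1-\tau$ for $z<-\tau$. The costs

$$f_k(s)=\lambda\sum_{i=1}^d\theta(s_i)\quad(k\in\mathcal R),\qquad f_0(s)=\lambda K\sum_{i=1}^d\theta(-s_i)$$

are bounded below. Start from $x_0^0=0$ and $x_k^0=-\mathbf 1$, and let $a^t=b\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Then $u^t=0$, so the iterate never moves.

On the box $(-1,\tau)^d$, the convex function $\tilde h_0$ is affine with gradient $-\lambda b\mathbf 1$. Hence $p_0=(\lambda b/\bar\rho)\mathbf 1$, and the left side of (7) is at least $d\lambda^2b^2=\Delta_2/2$ for every $T$. In particular, the factor $d$ is unavoidable, and it must also be part of the constant in the bound $O(\lambda^2b^2\gamma)$ of [2].
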